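\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}

\title{\textbf{When can an optimal trajectory leave the turnpike? Viability and dimension in convex problems with free endpoints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The measure-turnpike property bounds the time that an optimal pair spends away from the optimal steady state, but does not say when this time is spent. We study this question for linear systems with bounded closed convex constraints, a strongly convex cost and free endpoints.
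We first assume that the state space has finite dimension $n$ and that the state constraint set is viable forward and backward in time. We prove that the optimal state and control satisfy an interior H\"older estimate in the variable $t/T$, where $T$ is the horizon. The estimate depends only on $n$ and on the ratio between the oscillation and the convexity modulus of the cost. It requires no controllability, constraint qualification or dissipativity.
Under the same assumptions, we deduce uniform convergence to the turnpike on the central part of the horizon. If the problem is also dissipative, all excursions lie in two end layers whose width does not depend on $T$.
Next, we show that the worst-case width is doubly exponential in $n$.
Finally, we show that an excursion may occur at the middle of arbitrarily long horizons, in $\R^5$ without viability, and in a Hilbert space even under exact controllability and strict strong duality.
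\end{abstract}

\section{Introduction}

Let us begin with a simple computation. Consider the problem
$$\boxed{
\begin{array}{l}
\displaystyle\inf \frac1T\int_0^T f^0(y(t),u(t))\,dt,\\[3mm]
\text{subject to}\;\;\dot y(t)=Ay(t)+Bu(t),\quad (y(t),u(t))\in E\times F,
\end{array}}
$$
in which $y(0)$ and $y(T)$ are free, $E$, $F$ and $f^0-\|\cdot\|^2$ are convex, and $f^0$ oscillates by at most $M$. Suppose that the optimal pair $z^T=(y^T,u^T)$ can be continued beyond $[0,T]$ within the constraints. Its translate by $h$ is then a competitor, whose integral cost exceeds the optimal one by at most $M|h|$. Strong convexity gives
\begin{equation}\label{avg}
\int_0^T\|z^T(t+h)-z^T(t)\|^2\,dt\leq M|h|.
\end{equation}
Hence, for large $T$, the optimal pair is almost at rest on average. However, \eqref{avg} does not exclude a bump of unit height and unit width, placed anywhere in $[0,T]$.

Turnpike theorems based on dissipativity leave the same possibility open (see \cite{FG,FKJB,GZ}). Tr\'elat and Zhang \cite{TZ} proved, for constrained problems with free endpoints in reflexive Banach spaces, that strict strong duality implies strict dissipativity, which implies the measure-turnpike property. This means that the set $Q_{\varepsilon,T}$ of times at which $z^T$ is more than $\varepsilon$ away from the optimal steady pair has Lebesgue measure bounded independently of $T$. One usually pictures $Q_{\varepsilon,T}$ as an entry arc and a leaving arc. We ask whether this picture is correct for convex problems, and whether the dimension, which plays no role in \cite{TZ}, matters for it.

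The results that we know of on the location of $Q_{\varepsilon,T}$ use additional information on the system near the turnpike. The strong turnpike theorems of mathematical economics, which go back to Nikaido \cite{N}, and their counterparts in the calculus of variations rest on interiority or reachability assumptions (see \cite{Mc,Za}). Exponential estimates are obtained from controllability or stabilizability (see \cite{TZZ,TZu} and the survey \cite{TZs}). In \cite[Theorem 6.1]{FGHS}, the measure-turnpike property is upgraded to closeness on a central interval, assuming among other things local stabilizability at small cost and a continuity property of the value functions, uniform in $T$. More recently, Sun and Yuan \cite{SY} removed stabilizability for smooth linear-convex problems without constraints, and Zuyev and Tr\'elat \cite{ZT} obtained pointwise polynomial estimates for a class of infinite-dimensional oscillating systems. For convex constraints that may be active at the turnpike, Li and Guglielmi \cite{LG} prove the measure-turnpike property in discrete time, under the KKT conditions and a stabilizability assumption.

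\medskip

Our main result is that, in finite dimension, no local information is needed. It is enough that admissible pairs can be continued forward and backward in time. Under this viability assumption, \eqref{avg} has a pointwise counterpart: the functions $s\mapsto z^T(Ts)$ satisfy a H\"older estimate inside $(0,1)$ that depends only on $M$ and on the dimension $n$ of the state. The system need not be stabilizable, and the static problem need not have a Lagrange multiplier. For dissipative problems it follows that $Q_{\varepsilon,T}$ lies in two end layers of bounded width. The bound on the measure of $Q_{\varepsilon,T}$ does not involve $n$, whereas the width of these layers is, in the worst case, doubly exponential in $n$. In infinite dimension the picture of two arcs is false.

The paper has four further sections. In Section \ref{s2}, we describe the setting and prove the H\"older estimate. Section \ref{s3} contains its consequences for the turnpike phenomenon. In Section \ref{s4}, we show that the dependence on $n$ has the right order, and that neither finite dimension nor viability can be dropped. Section \ref{s5} gathers some comments and open problems.

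\section{A convex setting}\label{s2}

\subsection{Viability implies slow variation}

Let $X$ and $U$ be real Hilbert spaces, let $A$ generate a $C_0$ semigroup on $X$, and let $B:U\to X$ be linear and bounded. We write $z=(y,u)$ and $\|z\|^2=\|y\|_X^2+\|u\|_U^2$. The following assumption is in force in the whole paper.

\begin{itemize}
\item[$(C)$.] (Convexity) The sets $E\subset X$ and $F\subset U$ are nonempty, closed, bounded and convex. The function $f^0:E\times F\to\R$ is continuous, $f^0-\|\cdot\|^2$ is convex, and $\sup f^0-\inf f^0\leq M$ for some $M>0$.
\end{itemize}
The convexity modulus has been normalized by multiplying the cost by a constant. Applying $(C)$ at midpoints shows that $E\times F$ has diameter at most $2\sqrt M$.

A pair $z(\cdot)$ is \emph{admissible} on an interval if $y(\cdot)$ is a mild solution of $\dot y=Ay+Bu$ and $z(t)\in E\times F$ for almost every $t$. We consider the problem
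$$\boxed{
(\bar P_{[0,T]})\qquad \inf\Big\{ I_T(z)=\int_0^Tf^0(z(t))\,dt\ \Big|\ z(\cdot)\text{ admissible on }[0,T]\Big\}.}
$$
If it has an admissible pair, it has a unique solution $z^T=(y^T,u^T)$, by weak compactness and strict convexity. We shall use the following standard fact: if $\Psi-\|\cdot\|^2$ is convex on a convex subset of a Hilbert space, and $z$ minimizes $\Psi$ on this set, then
\begin{equation}\label{growth}
\Psi(\zeta)-\Psi(z)\geq\|\zeta-z\|^2\quad\text{for every $\zeta$ in the set.}
\end{equation}
Our only assumption on the dynamics is the following.

\begin{itemize}
\item[$(V)$.] (Two-sided viability) For every $y_0\in E$, there is an admissible pair on $\R$ with $y(0)=y_0$.
\end{itemize}

\begin{remark}
We refer to \cite{Au} for viability theory. Assumption $(V)$ holds in each of the following cases:
\begin{itemize}
\item every point of $E$ is an equilibrium for some control in $F$;
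\item $A$ is skew-adjoint, $E$ is a ball centered at $0$, and $0\in F$;
\item any two points of $E$ can be joined by an admissible pair in a fixed time.
\end{itemize}
It also holds if $E$ is replaced with the set of states of admissible pairs on $\R$, when this set is not empty. This amounts to imposing the constraints at all times and counting the cost on $[0,T]$.
\end{remark}

We set $d(t)=\min(t,T-t)$.

\begin{theorem}\label{main}
There is an absolute constant $\kappa>1$ with the following property. Assume that $\dim X=n<+\infty$ and that $(C)$ and $(V)$ hold, and set $\theta=\kappa^{-n}$. Then, for every $T>0$, after modification of $u^T$ on a null set,
\begin{equation}\label{holder}
\|z^T(t)-z^T(t')\|\leq\frac{30\sqrt M}{\theta}\left(\frac{|t-t'|}{\min(d(t),d(t'))}\right)^{\theta},\qquad\forall t,t'\in(0,T).
\end{equation}
\end{theorem}

\begin{remark}
The estimate does not involve $A$, $B$, $T$, the shape of $E$ and $F$, or the smoothness of $f^0$. The space $U$ may be infinite-dimensional. In particular, the optimal control is continuous on $(0,T)$ without any qualification condition on the state constraint.
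\end{remark}

The proof uses two lemmas. The first one bounds the distances between the translates of $z^T$ by the entries of a matrix whose rank is controlled by $n$. The second one shows that such a matrix has many small entries. Consequently, any oscillation of $z^T$ far from the endpoints is repeated many times, and \eqref{avg} forces it to be small.

\subsection{Prices along the optimal pair}

Assume that $\dim X=n$ and that $(V)$ holds. Extend $z^T$ to an admissible pair $z=(y,u)$ on $\R$. Given an integer $m\geq2$, we set
$$
h=T/m,\qquad y_k=y(kh),\qquad z_k=z(kh+\cdot)|_{[0,h]},\qquad k\in\Z,
$$
and we denote by $|\cdot|_h$ the norm of $L^2(0,h;X\times U)$.

\begin{lemma}\label{prices}
There is a real symmetric matrix $(G_{kl})_{0\leq k,l\leq m}$, of rank at most $2n+2$, such that the numbers $D_{kl}=G_{k+1,l+1}-G_{kl}$, $0\leq k,l<m$, satisfy
\begin{equation}\label{D}
D_{kl}\geq2|z_k-z_l|_h^2,\qquad\qquad \sum_{k=0}^{m-1-j}D_{k,k+j}\leq2Mhj\quad(0\leq j<m).
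\end{equation}
\end{lemma}

The proof combines the value-loss method (see \cite{Mc}) with the monotonicity of the state-costate pairing in convex problems (see \cite{R2}). We apply them to $z$ and its own translates, rather than to $z$ and a steady state.

\begin{proof}
Let $\mathcal A$ be the convex set of admissible pairs on $[0,h]$. For $\zeta\in\mathcal A$, let $e(\zeta)=(e_0(\zeta),e_1(\zeta))$ be its initial and final states, and set
$$
c(a,b)=\inf\{I_h(\zeta)\mid\zeta\in\mathcal A,\ e(\zeta)=(a,b)\}.
$$
This is a proper convex function on $X^2$, with domain $\mathcal R=e(\mathcal A)$. By optimality of $z^T$, we have $I_h(z_k)=c(y_k,y_{k+1})$ for $0\leq k<m$, and $(y_k,y_{k+1})_{0\leq k<m}$ minimizes $\sum_kc(a_k,b_k)$ on the subspace
$$
\mathcal L=\{(a_k,b_k)_{0\leq k<m}\mid b_{k-1}=a_k,\ 1\leq k<m\}.
$$

We claim that $\mathcal L$ meets the relative interior $(\operatorname{ri}\mathcal R)^m$ of $\mathcal R^m$. Choose $\zeta\in\mathcal A$ with $e(\zeta)\in\operatorname{ri}\mathcal R$, and extend it to $\R$ by $(V)$. The pair $\frac1m\sum_{k=0}^{m-1}\zeta(\cdot-kh)$ is admissible. On each cell $[kh,(k+1)h]$ of $[0,T]$, its pair of end states is a convex combination of points of $\mathcal R$ in which $e(\zeta)$ has positive weight. This pair therefore lies in $\operatorname{ri}\mathcal R$, which proves the claim.

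In finite dimension, the subdifferential of a sum of proper convex functions is the sum of their subdifferentials when the relative interiors of their domains meet \cite[Theorem 23.8]{R1}. Hence there are $p_0,\dots,p_m\in X$, with $p_0=p_m=0$, such that $(p_k,-p_{k+1})\in\partial c(y_k,y_{k+1})$. In other words, $z_k$ minimizes
$$
\ell_k(\zeta)=I_h(\zeta)+\langle p_{k+1},e_1(\zeta)\rangle-\langle p_k,e_0(\zeta)\rangle
$$
over $\mathcal A$. By \eqref{growth}, $\lambda_{kl}=\ell_k(z_l)-\ell_k(z_k)\geq|z_l-z_k|_h^2$ for $0\leq k<m$ and $l\in\Z$. The price terms telescope, so that
\begin{equation}\label{shift}
\sum_{k=0}^{m-1}\lambda_{k,k+j}=I_T(z(\cdot+jh))-I_T(z)\leq Mh|j|,\qquad |j|\leq m.
\end{equation}
Set $G_{kl}=-\langle p_k-p_l,y_k-y_l\rangle$. Expanding the product shows that $G$ has rank at most $2n+2$, and a direct computation gives $D_{kl}=\lambda_{kl}+\lambda_{lk}$. Now \eqref{D} follows from the lower bound on $\lambda_{kl}$ and from \eqref{shift}, applied with $j$ and $-j$.
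\end{proof}

\subsection{Low rank implies recurrence}

The next lemma is a quantitative relative of Kronecker's description of Hankel matrices of finite rank by exponential sums, combined with Dirichlet's box argument.

\begin{lemma}\label{rank}
There is an absolute integer $C_*\geq2$ with the following property. Let $r\geq1$, $L\geq2$ and $N\geq L^{C_*^r}$ be integers. Let $(K_{jl})_{0\leq j,l\leq N}$ be a real symmetric matrix of rank at most $r$ such that
\begin{equation}\label{K}
0\leq K_{jl}\leq|j-l|,\qquad |K_{jl}-K_{0,|j-l|}|\leq N^{-3}.
\end{equation}
Then $K_{0x}\leq1/L$ for at least $L$ integers $x\in[1,N]$.
\end{lemma}

\begin{proof}
The letter $C$ denotes absolute constants. We use a large absolute constant $C_0$, on which they do not depend, and we choose $C_*$ large in terms of $C_0$. For a sequence $b$ on $\Z$ we write $\hat b(\omega)=\sum_xb(x)e^{-\ii\omega x}$, so that $\sup|b|\leq\sup|\hat b|$. Distances between frequencies are taken in $\R/2\pi\Z$.

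\medskip
{\bf Step 1}. \emph{There are few frequencies.}
Fix a nonnegative nonzero $w\in C_c^\infty(0,1)$. Let $w_j$, $j\in\Z$, be the multiple of $w(j/N)$ normalized by $w_j\geq0$ and $\sum_jw_j^2=1$, and let $W(x)=\sum_jw_jw_{j+x}$. The sequence $W$ is even, has values in $[0,1]$, and vanishes for $|x|\geq N$. Since $1-W(x)=\frac12\sum_j(w_{j+x}-w_j)^2\leq Cx^2/N^2$, we have $W(x)\geq1/2$ for $|x|\leq\sqrt N$. Define $b(x)=K_{0,|x|}W(x)$ for $|x|\leq N$, and $b(x)=0$ otherwise. Then
\begin{equation}\label{b}
b\text{ is even},\qquad 0\leq b(x)\leq|x|.
\end{equation}

Consider $\Gamma(\omega,\omega')=\sum_{j,l}K_{jl}w_jw_le^{-\ii\omega j+\ii\omega'l}$. By \eqref{K} and $(\sum_jw_j)^2\leq N$, it differs by at most $N^{-2}$ from
$$
\sum_{|x|\leq N}K_{0,|x|}\,e^{-\ii\omega x}\sum_lw_lw_{l+x}e^{\ii(\omega'-\omega)l}.
$$
If $\omega'=\omega$, this expression is $\hat b(\omega)$. If $|\omega-\omega'|\geq N^{-1/2}$, eight summations by parts bound the inner sum by $C(N|\omega-\omega'|)^{-8}\leq CN^{-4}$, whence $|\Gamma(\omega,\omega')|\leq CN^{-2}$.

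Suppose that $|\hat b|>1/N$ at $r+1$ frequencies with mutual distances at least $N^{-1/2}$. The corresponding values of $\Gamma$ would form a strictly diagonally dominant matrix of size $r+1$ and of rank at most $r$, which is impossible. Taking a maximal such family and adding $0$, we obtain a set $\Omega\ni0$ of $\nu\leq r+1$ frequencies such that $|\hat b|\leq1/N$ at every point whose distance to $\Omega$ is at least $N^{-1/2}$.

\medskip
{\bf Step 2}. \emph{Choice of a scale.}
The set $\Omega$ cuts the circle into $\nu$ open arcs. Denote their lengths by $2\pi/s_1\geq\dots\geq2\pi/s_\nu$, so that $1\leq s_1\leq r+1$, and put $s_{\nu+1}=+\infty$. Let
$$
Y_j=(2C_0rL)^{r+1}(s_1\cdots s_j)^2,
$$
let $k\geq1$ be the first index such that $s_{k+1}\geq Y_k^6$, and set $Y=Y_k$. For $1\leq j<k$ we have $Y_{j+1}\leq Y_j^{13}$. Hence $Y\leq Y_1^{13^r}$, and $Y^{12}\leq N$ if $C_*$ is large enough.

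Removing the $k$ longest arcs leaves $k$ closed arcs, possibly reduced to points, each of length at most $2\pi rY^{-6}$. Choose one point in each, including $0$, and call $\Omega'$ the resulting set. Since $Y\geq2\pi r+1$,
\begin{equation}\label{spec}
|\hat b|\leq1/N\quad\text{at every point whose distance to $\Omega'$ is at least }Y^{-5}.
\end{equation}
For $\omega\in\Omega'$, let $\sigma_\omega$ be the largest $s_j$ among the removed arcs adjacent to the closed arc containing $\omega$. The other points of $\Omega'$ are at distance at least $2\pi/\sigma_\omega$ from $\omega$. Each removed arc is used at most twice, so that
\begin{equation}\label{prod}
1\leq\sigma_\omega\leq Y,\qquad\prod_{\omega\in\Omega'}\sigma_\omega\leq(s_1\cdots s_k)^2.
\end{equation}

\medskip
{\bf Step 3}. \emph{The amplitudes are almost constant.}
Fix a real even Schwartz function $\phi$ whose Fourier transform $\hat\phi$ has values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $s\geq1$, Poisson's formula shows that the sequence $\phi_s(x)=s^{-1}\phi(x/s)$ has transform $\hat\phi(s\xi)$ for $|\xi|\leq\pi$. For $\omega\in\Omega'$, set
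$$
b_{\omega,s}=(e^{-\ii\omega\,\cdot}\,b)*\phi_s,\qquad b_\omega=b_{\omega,Y^5}.
$$
Comparing transforms, and using \eqref{spec} and the separation of $\Omega'$, we obtain
\begin{equation}\label{dec}
\Big|b(x)-\sum_{\omega\in\Omega'}e^{\ii\omega x}b_\omega(x)\Big|\leq\frac1N,\qquad |b_\omega-b_{\omega,s}|\leq\frac1N\quad\text{if }\sigma_\omega\leq s\leq Y^5.
\end{equation}
Taking $s=\sigma_\omega$ and using \eqref{b} gives
\begin{equation}\label{amp}
|b_\omega(0)|\leq C\sigma_\omega.
\end{equation}

We first consider the frequency $0$. By \eqref{b}, the centered second difference of $b_0=b*\phi_{Y^5}$ at $x$ is bounded by $CY^{-10}(Y^5+|x|)$. Since $b_0$ is even, it follows that
\begin{equation}\label{b0}
|b_0(x)|\leq CY+CY^{-10}x^2(Y^5+|x|),\qquad x\in\Z.
\end{equation}
Let $\Phi$ be the convolution on $\R$ of $(1+x^2)^{-3}$ with $\phi(x/4)^2$. It is bounded above and below by positive multiples of $(1+|x|)^{-6}$, and its Fourier transform vanishes outside $[-1,1]$. Define $\Phi_s$ as above. By \eqref{spec}, the transform of $b-b_0$ is bounded by $1/N$ on $[-Y^{-3},Y^{-3}]$. Parseval's formula and \eqref{b0} then give
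$$
\sum_xb(x)\Phi_{Y^3}(x)\leq\sum_x|b_0(x)|\Phi_{Y^3}(x)+\frac CN\leq CY.
$$

Because $b\geq0$, this bound controls the other frequencies as well. Indeed, for $s=Y^3$ and $|x|\leq s$, we have $|\phi_s(x+1-x')-\phi_s(x-x')|\leq Cs^{-1}\Phi_s(x')$ for every $x'\in\Z$. Therefore
$$
|b_{\omega,s}(x+1)-b_{\omega,s}(x)|\leq\frac Cs\sum_{x'}b(x')\Phi_s(x')\leq\frac C{Y^2}.
$$
By \eqref{dec}, $|b_\omega(x)-b_\omega(0)|\leq C/Y$ for $0\leq x\leq Y$. Since $b(0)=0$, we conclude from \eqref{dec} and \eqref{amp} that
\begin{equation}\label{trig}
b(x)\leq C\sum_{\omega\in\Omega'\setminus\{0\}}\sigma_\omega|e^{\ii\omega x}-1|+\frac{Cr}Y,\qquad0\leq x\leq Y.
\end{equation}

\medskip
{\bf Step 4}. \emph{The box argument.}
For each $\omega\in\Omega'\setminus\{0\}$, divide the circle into $\lceil C_0rL\sigma_\omega\rceil$ equal arcs. By \eqref{prod}, the product partition has at most $Y/L$ boxes. Hence some box contains the point $(\omega x)_{\omega\neq0}$ for at least $L+1$ integers $x\in[0,Y]$. Subtracting the smallest of them from the others, and using \eqref{trig}, we obtain $L$ integers $x\in[1,Y]$ such that
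$$
b(x)\leq\frac C{C_0L}\leq\frac1{2L},
$$
if $C_0$ is large enough. Since $Y\leq\sqrt N$, they satisfy $K_{0x}\leq2b(x)\leq1/L$.
\end{proof}

\subsection{Proof of the estimate}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
We take $\kappa=14C_*^8$ and $r=4n+4$. Then $\gamma=\kappa^n/14$ is an integer, $\gamma\geq C_*^r$, and $\theta=1/(14\gamma)$.

\medskip
{\bf Step 1}. With the notation of Lemma \ref{prices}, we claim that
\begin{equation}\label{adj}
|z_k-z_{k-1}|_h\leq5\sqrt{Mh}\,q^{-\theta},\qquad\text{where }1\leq k<m,\quad q=\min(k,m-k).
\end{equation}
By \eqref{D},
\begin{equation}\label{one}
\sum_{l=1}^{m-1}|z_l-z_{l-1}|_h^2\leq Mh.
\end{equation}
Let $L=\lfloor q^{2\theta}\rfloor$. If $L=1$, then \eqref{adj} follows from \eqref{one}. Otherwise set $N=L^\gamma$, so that $q\geq N^7\geq N^6+N$.

For $0\leq a\leq m-N$, let $\Theta(a)=\sum_{0\leq j,l<N}D_{a+j,a+l}$. By \eqref{D}, $\sum_a\Theta(a)\leq2MhN^3$. Hence there are $a$ among the first $N^6$ of these indices and $a'$ among the last $N^6$ such that
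\begin{equation}\label{good}
\Theta(a)\leq2MhN^{-3},\qquad\Theta(a')\leq2MhN^{-3}.
\end{equation}
Note that $a\leq k-1$ and $k\leq a'-1$. For $0\leq j,l\leq N$, define
$$
K_{jl}=\frac{G_{a'+j,a'+l}-G_{a+j,a+l}}{2Mh}=\frac1{2Mh}\sum_{i=a}^{a'-1}D_{i+j,i+l}.
$$
This matrix is symmetric and has rank at most $r$, and $0\leq K_{jl}\leq|j-l|$ by \eqref{D}. For $j\leq l$,
$$
K_{jl}-K_{0,l-j}=\frac1{2Mh}\sum_{i=0}^{j-1}\big(D_{a'+i,\,a'+i+l-j}-D_{a+i,\,a+i+l-j}\big),
$$
which is at most $N^{-3}$ in absolute value by \eqref{good}. Lemma \ref{rank} thus provides $L$ integers $x\in[1,N]$ such that
$$
|z_{k-1+x}-z_{k-1}|_h^2+|z_{k+x}-z_k|_h^2\leq MhK_{0x}\leq Mh/L.
$$
By \eqref{one}, one of them also satisfies $|z_{k+x}-z_{k-1+x}|_h^2\leq Mh/L$. The triangle inequality gives $|z_k-z_{k-1}|_h\leq3\sqrt{Mh/L}$, and \eqref{adj} follows because $L\geq q^{2\theta}/2$.

\medskip
{\bf Step 2}. Let $h_j=2^{-j}T$, and let $\bar z_j(t)$ be the mean of $z^T$ on the dyadic cell of length $h_j$ that contains $t$. By \eqref{adj} and the Cauchy-Schwarz inequality, the means on two such cells with a common endpoint $t_*$ differ by at most $5\sqrt M(h_j/d(t_*))^\theta$.

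Let $t\neq t'$ be Lebesgue points of $z^T$ in $(0,T)$, and let $\delta=\min(d(t),d(t'))$. If $|t-t'|>\delta/4$, then \eqref{holder} follows from the bound on the diameter of $E\times F$. Otherwise, choose $j$ with $|t-t'|\leq h_j<2|t-t'|$. The points $t$ and $t'$ lie in the same cell or in adjacent cells, so that
$$
\|\bar z_j(t)-\bar z_j(t')\|\leq5\sqrt M(h_j/\delta)^\theta.
$$
For $i\geq j$ we have $h_i\leq\delta/2$, and comparing the two halves of a cell gives $\|\bar z_{i+1}(t)-\bar z_i(t)\|\leq\frac52\sqrt M(h_i/\delta)^\theta$. Since $1-2^{-\theta}\geq\theta/2$, summation yields
$$
\|z^T(t)-\bar z_j(t)\|\leq\frac5\theta\sqrt M(h_j/\delta)^\theta,
$$
and the same holds at $t'$. This proves \eqref{holder} at Lebesgue points. Hence $z^T$ has a continuous representative on $(0,T)$, which satisfies \eqref{holder} everywhere.
\end{proof}

\begin{remark}\label{terminal}
One may add to $I_T$ a terminal cost $g(y(0),y(T))$, with $g:X^2\to\R$ convex. In Lemma \ref{prices}, $(-p_0,p_m)$ is then a subgradient of $g$ at $(y_0,y_m)$, and the sum in \eqref{shift} is at most the variation of the total cost. Thus Theorem \ref{main} holds with $M+M'$ in place of $M$, where $M'<+\infty$ is a Lipschitz constant for all the functions $t\mapsto g(y(t),y(t+T))$ along admissible pairs. The initial state may therefore be penalized. It cannot be prescribed, as an uncontrolled harmonic oscillator shows.
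\end{remark}

\section{Relationship with the measure-turnpike property}\label{s3}

\subsection{What dissipativity gives}

The static problem is
$$\boxed{
(P_s)\qquad\inf\{f^0(y,u)\mid Ay+Bu=0,\ (y,u)\in E\times F\}.}
$$
When it is feasible, it has a unique solution $z_s=(y_s,u_s)$, and we set
$$
Q_{\varepsilon,T}=\{t\in[0,T]\mid\|z^T(t)-z_s\|>\varepsilon\}.
$$
We use the continuous representative of $z^T$ whenever Theorem \ref{main} applies.

Following \cite{TZ}, we call the problem \emph{dissipative} if there is a bounded storage function $S:E\to\R$ such that
$$
S(y(\tau))-S(y(0))\leq\int_0^\tau\big(f^0(z(t))-f^0(z_s)\big)\,dt
$$
for every $\tau>0$ and every admissible pair on $[0,\tau]$. We denote by $\Sigma>0$ a bound for $\sup S-\inf S$. A sufficient condition is \emph{strict strong duality}, which in our setting reads: there is $\varphi_s\in D(A^*)$ such that
\begin{equation}\label{ssd}
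f^0(z)+\langle A^*\varphi_s,y\rangle+\langle\varphi_s,Bu\rangle\geq f^0(z_s)+\|z-z_s\|^2,\qquad\forall z\in E\times F.
\end{equation}
Integrating \eqref{ssd} shows that $S=-\langle\varphi_s,\cdot\rangle$ is a storage function \cite[Theorem 3]{TZ}.

For a dissipative problem, \eqref{growth} gives
\begin{equation}\label{L2}
\int_0^T\|z^T(t)-z_s\|^2\,dt\leq I_T(z_s)-I_T(z^T)\leq\Sigma.
\end{equation}
Hence $|Q_{\varepsilon,T}|\leq\Sigma/\varepsilon^2$, in any dimension. This is the measure-turnpike property of \cite[Theorem 2]{TZ}.

\subsection{Slow variation locates the excursions}

\begin{theorem}\label{turnpike}
Assume that $\dim X=n<+\infty$ and that $(C)$ and $(V)$ hold, and let $\theta=\kappa^{-n}$.
\begin{enumerate}
\item[(i).] The problem $(P_s)$ is feasible and, for every $\lambda\in(0,1/2)$,
$$
\lim_{T\to+\infty}\ \sup_{\lambda T\leq t\leq(1-\lambda)T}\|z^T(t)-z_s\|=0.
$$
\item[(ii).] If moreover the problem is dissipative, then, for every $T>0$ and every $\varepsilon\in(0,2\sqrt M]$,
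$$
Q_{\varepsilon,T}\subset[0,\Lambda]\cup[T-\Lambda,T],\qquad\Lambda=\frac{8\Sigma}{\varepsilon^2}\bigg(\frac{60\sqrt M}{\theta\varepsilon}\bigg)^{1/\theta}.
$$
\end{enumerate}
\end{theorem}

The first point covers problems that are neither dissipative nor stabilizable.

\begin{example}\label{ex}
Let $\dot y=u_1$, $E=[-1,1]$, $F=\{u\in\R^2\mid u_1^2+u_2^2\leq2u_1\}$ and $f^0=y^2+\|u\|^2-u_2$. Every state is an equilibrium for $u=0$, so that $(V)$ holds, and $z_s=0$. The state is nondecreasing, so it cannot approach $0$ from a positive value. For $T\geq1$, the pair
$$
y(t)=T^{-4/3}(t-T/2),\qquad u(t)=(T^{-4/3},T^{-2/3})
$$
is admissible on $[0,T]$ and has cost $-\frac{11}{12}T^{1/3}+o(1)$. Thus there is no bounded storage function, and no Lagrange multiplier for $(P_s)$.
\end{example}

\begin{proof}[\textbf{Proof of Theorem \ref{turnpike}}]
$(i)$. Let $\bar z^T=(\bar y^T,\bar u^T)\in E\times F$ be the mean of $z^T$ on $[0,T]$. Since $A\bar y^T+B\bar u^T=(y^T(T)-y^T(0))/T\to0$, every weak cluster point of $\bar z^T$ is feasible for $(P_s)$. In particular $z_s$ exists. By Jensen's inequality,
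$$
f^0(\bar z^T)\leq I_T(z^T)/T\leq f^0(z_s).
$$
Weak lower semicontinuity and the uniqueness of $z_s$ imply that $\bar z^T$ converges weakly to $z_s$. The function $\tilde f=f^0-\|\cdot-z_s\|^2$ is also convex and continuous, and Jensen's inequality gives
$$
\frac1T\int_0^T\|z^T(t)-z_s\|^2\,dt\leq\tilde f(z_s)-\tilde f(\bar z^T).
$$
The upper limit of the right-hand side is nonpositive. Thus $z^T(T\,\cdot)\to z_s$ in $L^2(0,1)$. By Theorem \ref{main}, these functions are equicontinuous on $[\lambda,1-\lambda]$, so the convergence is uniform there.

$(ii)$. Let $\tau=4\Sigma/\varepsilon^2\leq\Lambda/2$, and suppose that $d(t)\geq\Lambda$. By \eqref{L2}, there is $t'\in[t,t+\tau]$ with $\|z^T(t')-z_s\|\leq\varepsilon/2$. Since $d(t')\geq\Lambda/2$, Theorem \ref{main} gives
$$
\|z^T(t)-z^T(t')\|\leq\frac{30\sqrt M}\theta\Big(\frac{2\tau}\Lambda\Big)^\theta=\frac\varepsilon2.
$$
Hence $t\notin Q_{\varepsilon,T}$.
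\end{proof}

\section{The role of dimension and of viability}\label{s4}

In all the examples of this section, $E$ and $F$ are compact, $f^0$ is the sum of $\|z\|^2$ and of a continuous linear form, and $z_s=0$. We use the function $\chi(t)=\min(1,(2-|t|)_+)$, which satisfies $\int_\R\chi^2\leq4$ and $\int_\R\dot\chi^2=2$.

\subsection{The layers can be doubly exponentially wide}

\begin{theorem}\label{lower}
For every integer $k\geq1$ and every $\varepsilon\in(0,1/2]$, there are a problem with $\dim X=2k+3$, satisfying $(C)$, $(V)$ and strict strong duality with $M=1400$ and $\Sigma=14$, and a horizon
$$
T\geq2\,\varepsilon^{-(2^k-1)},
$$
such that $\|y^T(T/2)-y_s\|>\varepsilon$.
\end{theorem}

\begin{remark}
Let $\Lambda_n$ be the smallest width for which the inclusion in Theorem \ref{turnpike}(ii) holds with $\varepsilon=1/2$, for all $T$ and all the problems covered by that statement with $\dim X\leq n$, $M=1400$ and $\Sigma=14$. Theorems \ref{turnpike} and \ref{lower} give absolute constants $c_1,c_2>0$ such that
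$$
c_1n\leq\log\log\Lambda_n\leq c_2n,\qquad n\geq5,
$$
whereas $|Q_{1/2,T}|\leq56$ for all these problems.

The H\"older exponent also has to be exponentially small. Suppose that an estimate of the form \eqref{holder} holds in dimension $n=2k+3$, with an exponent $\theta$ and any constant depending only on $n$ and $M$. The proof of Theorem \ref{turnpike} then gives $\Lambda=O(\varepsilon^{-2-1/\theta})$. Letting $\varepsilon\to0$ in Theorem \ref{lower}, we obtain $1/\theta\geq2^k-3$.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
The system consists of a clock, of $k$ oscillators, and of a scalar $\eta$ which is forced to be positive when the oscillators are in phase.

\medskip
{\bf Step 1}. \emph{The frequencies.}
Let $P_j=2^j\varepsilon^{-(2^j-1)}$, so that $P_0=1$ and $P_j/P_{j-1}^2=2^{2-j}/\varepsilon$. Set $H=P_k\geq4$, $T=2H$, and
$$
\beta(t)=6\varepsilon\sum_{j=1}^k\frac{P_j^2}{P_{j-1}^2}\Big(1-\cos\frac t{P_j}\Big).
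$$
Since $1-\cos s\geq s^2/3$ for $|s|\leq1$, the term of index $j$ contributes at least $2\varepsilon$ when $P_{j-1}\leq|t|\leq P_j$. Therefore
\begin{equation}\label{beta}
\beta(0)=0,\qquad|\beta'|\leq24,\qquad2\varepsilon\chi+\beta\geq2\varepsilon\ \text{ on }[-H,H].
\end{equation}

\medskip
{\bf Step 2}. \emph{The problem.}
Let $\mathcal V$ be the space spanned by the functions $1$, $\iota(t)=t$, $\cos(t/P_j)$ and $\sin(t/P_j)$, $1\leq j\leq k$. It is invariant under translations. Denote by $\delta_t\in\mathcal V^*$ the evaluation at $t$. The state is $y=(x,\eta)\in\mathcal V^*\times\R$, the control is $u=(w_-,w_+,\xi)\in F=[0,1]^2\times[-1,1]$, and
$$
\frac d{dt}\langle x,v\rangle=\langle x,v'\rangle-w_-v'(-H)-w_+v'(H)\quad(v\in\mathcal V),\qquad\dot\eta=\xi.
$$
Let $E$ be the convex hull of $0$ and of the curve $t\mapsto(\delta_t,2\varepsilon\chi(t))$, $|t|\leq H$. This curve is a trajectory with $w_\pm=0$. Its two ends are equilibria, for $u=(1,0,0)$ and $u=(0,1,0)$ respectively, and $0$ is an equilibrium for $u=0$. Taking convex combinations, we see that $(V)$ holds.

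Endow $\mathcal V^*$ with a Euclidean norm so small that $\|x\|^2\leq\varepsilon^2/T$ on $E$. Write $m=\langle x,1\rangle\in[0,1]$ and $w=w_-+w_+$, and take
$$
f^0=\|x\|^2+\eta^2+\|u\|^2+672\,w-\frac{14}T(m-w).
$$
Its oscillation is less than $1400$. Along trajectories, $m$ is constant and $\frac d{dt}\langle x,\iota\rangle=m-w$. Hence \eqref{ssd} holds with $z_s=0$ and $\langle\varphi_s,y\rangle=14\langle x,\iota\rangle/T$. Since $|\langle x,\iota\rangle|\leq Hm$ on $E$, we may take $\Sigma=14$.

\medskip
{\bf Step 3}. \emph{The excursion.}
We parametrize the horizon by $[-H,H]$. The above curve has cost at most $25\varepsilon^2-14$. The optimal pair has cost at least $672\,W-14m$, where $W=\int_{-H}^Hw\,dt$. Therefore
\begin{equation}\label{mW}
(1-m)+48W\leq25\varepsilon^2/14<\varepsilon.
\end{equation}
Integrating the equation of the clock, we get
$$
\langle x(-H),\iota+H\rangle=\langle x(H),\iota\rangle-Hm+W\leq W.
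$$
The functional $x(-H)$ is a nonnegative combination of evaluations at points $t\in[-H,H]$, and $\beta(t+H)\leq24(t+H)$ at these points. Hence $\langle x(-H),\beta(\cdot+H)\rangle\leq24W$. Moreover,
\begin{equation}\label{transport}
\frac d{dt}\langle x(t),\beta(\cdot-t)\rangle=-w_-\beta'(-H-t)-w_+\beta'(H-t)\leq24w.
\end{equation}
Integration over $[-H,0]$ gives $\langle x(0),\beta\rangle\leq48W$. By \eqref{beta}, we have $\eta+\langle x,\beta\rangle\geq2\varepsilon m$ on $E$. Together with \eqref{mW}, this yields
$$
\eta(0)\geq2\varepsilon m-48W\geq2\varepsilon-(1-m)-48W>\varepsilon.
$$
\end{proof}

\subsection{A third layer in infinite dimension}

In a Hilbert space, a single problem may have a central excursion for all long horizons, although it satisfies the strongest of the sufficient conditions of \cite{TZ}.

\begin{theorem}\label{hilbert}
There is a problem in a separable Hilbert space, with $E$ and $F$ compact, which satisfies $(C)$, $(V)$ and strict strong duality, in which any two points of $E$ are joined by an admissible pair in time $1$, and for which
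$$
\|y^T(t)-y_s\|\geq\tfrac1{10}\,e^{-2|t-T/2|},\qquad\forall T\geq10,\quad\forall t\in[0,T].
$$
\end{theorem}

\begin{proof}
{\bf Step 1}. \emph{The problem.}
Let $\mu$ be the probability measure $e^{-2|x|}dx$ on $\R$. We take $X=L^2(\R,\mu;\R^2)$, with the translation group $e^{tA}y=y(\cdot+t)$, and $U=X\times\R$, with $B(v,w)=v$. For a scalar function $g$, write $\bar g(a)=\int g(a+x)\,d\mu(x)$. Let $E$ be the set of pairs $y=(g,\eta)$ of $1$-Lipschitz functions such that $|g|\leq1$, $0\leq\eta\leq1$ and
\begin{equation}\label{mid}
\bar g(a)-\bar g(b)\leq\frac32+\bar\eta\Big(\frac{a+b}2\Big),\qquad\forall a,b\in\R.
\end{equation}
This set is convex and translation invariant. It is compact by the Arzel\`a-Ascoli theorem and dominated convergence. Let
$$
F=\{(w(y'-y''),w)\mid0\leq w\leq1,\ y',y''\in E\},
$$
which is compact and convex. Assumption $(V)$ holds with $u=0$. Given $y',y''\in E$, the trajectory $(1-t)e^{tA}y'+te^{(t-1)A}y''$ joins them within $E$, with the control $(e^{(t-1)A}y''-e^{tA}y',1)\in F$.

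Let $\psi\in X$ be the constant function $(1,0)$, so that $\langle\psi,e^{aA}y\rangle=\bar g(a)$. We have $e^{tA^*}\psi=(e^{2|x|-2|x-t|},0)$, and dominated convergence shows that $\psi\in D(A^*)$. Define
$$
f^0=\|y\|^2+\|u\|^2+320\,w+160\big(\langle A^*\psi,y\rangle+\langle\psi,v\rangle\big).
$$
Then \eqref{ssd} holds with $z_s=0$ and $\varphi_s=-160\psi$, and every admissible pair satisfies
\begin{equation}\label{costH}
I_T(z)=\int_0^T\big(\|z\|^2+320\,w\big)\,dt-160\langle\psi,y(0)-y(T)\rangle.
\end{equation}

\medskip
{\bf Step 2}. \emph{A competitor.}
For $T\geq10$, let
$$
g=\chi-\chi(\cdot-T),\qquad\eta(x)=\min\big(1,(4-|x-T/2|)_+\big).
$$
Suppose that $\bar g(a)-\bar g(b)>3/2$. Then $\bar\chi(a)>1/2$ and $\bar\chi(b-T)>1/2$, which forces $|a|<2$ and $|b-T|<2$. Hence $\bar\eta(\frac{a+b}2)\geq\mu([-1,1])=1-e^{-2}>1/2$. This proves \eqref{mid}, so that $(g,\eta)\in E$.

Moreover, $\bar g(0)-\bar g(T)=2(\bar\chi(0)-\bar\chi(T))\geq2(1-e^{-2})-e^{-16}\geq1.7$. The uncontrolled trajectory starting at $(g,\eta)$ satisfies $\int_0^T\|y\|^2dt\leq\int_\R(g^2+\eta^2)\,dx\leq16$. By \eqref{costH},
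\begin{equation}\label{upH}
I_T(z^T)\leq16-160\times1.7=-256.
\end{equation}

\medskip
{\bf Step 3}. \emph{The excursion.}
Fix $t\in[0,T]$, and now write $y^T(t)=(g,\eta)$. For $(v,w)\in F$ and $a\in\R$, we have $|\langle\psi,e^{aA}v\rangle|\leq2w$. Duhamel's formula on $[0,t]$ and on $[t,T]$, followed by \eqref{mid}, gives
\begin{align*}
\langle\psi,y^T(0)-y^T(T)\rangle&\leq\bar g(-t)-\bar g(T-t)+2\int_0^Tw\\
&\leq\frac32+\bar\eta(T/2-t)+2\int_0^Tw.
\end{align*}
By \eqref{costH}, $I_T(z^T)\geq-240-160\,\bar\eta(T/2-t)$. Comparing with \eqref{upH}, we get $\bar\eta(T/2-t)\geq1/10$. We conclude by observing that $\bar\eta(a)\leq e^{2|a|}\bar\eta(0)\leq e^{2|a|}\|y^T(t)\|$ for every $a\in\R$.
\end{proof}

\subsection{Viability cannot be dropped}

\begin{proposition}\label{noV}
There is a dissipative problem satisfying $(C)$, with $X=\R^5$ and $U=\R$, such that $\|y^T(T/2)-y_s\|\geq1/2$ for $T=2\cdot8^k$ and all large integers $k$.
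\end{proposition}

\begin{proof}
The state is $y=(m,s,q,g,\eta)$, and
$$
\dot m=0,\quad\dot s=m,\quad\dot q=2s,\quad\dot g=0,\quad\dot\eta=u\in[-1,1],\qquad f^0=\|y\|^2+u^2-14g.
$$
Let $H_k=8^k$, $a_0=1$ and $a_k=a_{k-1}/(8H_k^2)$. We take for $E$ the closed convex hull of the trajectories
$$
\gamma_j(t)=\big(a_j,\ a_jt,\ a_j(t^2-H_j^2),\ 1/H_j,\ \chi(t)\big),\qquad|t|\leq H_j,\quad j\geq1.
$$
It contains $0=\lim_j\gamma_j(H_j)$. On $E$ we have $q\leq0$, $0\leq g\leq1/8$, $\eta\leq1$ and, for every $k\geq1$,
\begin{equation}\label{valid}
H_kg\leq\eta+\frac{q+H_k^2m}{a_k}+\frac14.
\end{equation}
To check \eqref{valid}, note that at $\gamma_j(t)$ the left-hand side is $H_k/H_j$ and the fraction involving $q$ is $(a_j/a_k)(t^2+H_k^2-H_j^2)$. For $j=k$, we use $\chi(t)+t^2\geq1$. For $j<k$, the fraction is at least $H_k$. For $j>k$, it is at least $-1/8$, while $H_k/H_j\leq1/8$.

Any admissible pair on $[-H_k,H_k]$ satisfies $2(q(0)+H_k^2m)=q(H_k)+q(-H_k)\leq0$. Hence, by \eqref{valid},
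\begin{equation}\label{life}
H_kg\leq\eta(0)+1/4.
\end{equation}
It follows that $\tau g\leq20$ for every admissible pair of duration $\tau$: use \eqref{life} if $2H_k\leq\tau<2H_{k+1}$, and $g\leq1/8$ if $\tau<16$. In particular, steady states have $g=0$, and $z_s=0$. Let $S(y)$ be the supremum of $14\tau g$ over the durations $\tau\geq0$ of the admissible pairs starting at $y$. Then $0\leq S\leq280$, and $S(y(0))\geq14\tau g+S(y(\tau))$ by concatenation. Thus $S$ is a storage function.

For large $k$, the trajectory $\gamma_k$ has cost at most $7-28=-21$. Hence the optimal pair on $[-H_k,H_k]$ satisfies $28H_kg\geq21$, and \eqref{life} gives $\eta(0)\geq1/2$.
\end{proof}

\begin{remark}
Forward viability alone does not suffice for Theorem \ref{main} or for the uniform width in Theorem \ref{turnpike}(ii). In the proof of Theorem \ref{lower}, take $\varepsilon=1/2$, any $H\geq4$, $\beta(t)=3(1-e^{-t})^2$ and $\mathcal V=\operatorname{span}(1,t,e^{-t},e^{-2t})$, and impose $w_-=0$. The bound on $\beta'$ in \eqref{beta} now holds only on $[0,+\infty)$, but it was used elsewhere only for the term $w_-$ in \eqref{transport}. We obtain forward viable problems in dimension $5$, with the same $M$ and $\Sigma$, which have an excursion of height greater than $1/2$ at the middle of any prescribed horizon $T\geq8$.
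\end{remark}

\section{Conclusions and further comments}\label{s5}

For linear problems with free endpoints satisfying $(C)$, we have proved the implication
\begin{quote}
finite dimension and two-sided viability $\Rightarrow$ slow variation $\Rightarrow$ uniform turnpike on the central part of the horizon,
\end{quote}
and we have shown that it fails if either hypothesis is removed. Dissipativity bounds the measure of $Q_{\varepsilon,T}$ in every dimension, but by itself it does not confine this set to the ends of the horizon. We close with three questions.

\paragraph{Uniform rates versus individual rates.}
The problem built in Theorem \ref{lower} depends on $\varepsilon$. It shows that an exponent that is valid with constants uniform in $(A,B,E,F)$ must be exponentially small in $n$. We do not know the best exponent when the constants are allowed to depend on the problem.

\paragraph{End layers without dissipativity.}
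Under the assumptions of Theorem \ref{turnpike}(i), the excursions lie in end layers of width $o(T)$. We do not know whether this width is always bounded. As Example \ref{ex} shows, a proof could not rely on a bounded storage function.

\paragraph{Partial differential equations.}
The dimension enters the proof of Theorem \ref{main} only in Lemma \ref{prices}, through the existence of the prices and the rank of the matrix $\langle p_k,y_l\rangle$. The example of Theorem \ref{hilbert} is a transport equation with a nonlocal constraint. It would be interesting to know whether, for parabolic equations, a fast decay of the singular values of this matrix can replace the bound on its rank.

\end{document}
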